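# Describing the Valid Columns of Zero-One Tables With Structural Zeros

Claude

*Autonomous unpublished manuscript*

Sequential importance sampling builds a zero-one table with given margins one column at a time, and a column is valid if the table can still be completed. When no row or column has more than one structural zero, Chen (2007) described the valid columns by *knots*, that is, by lower bounds on partial sums in one ordering of the rows. We ask which patterns of structural zeros allow knots, and which allow a description by polynomially many linear inequalities.

Knots exist for all margins if the pattern of the remaining columns avoids one $4\times2$ and one $6\times3$ submatrix. This condition is also necessary when the column being sampled has no structural zeros. Darwin's finch table satisfies it. If the admissible cells of a table with $m$ rows contain no identity submatrix of order $k+1$, then $(2m)^{O(k^3\log 2k)}$ inequalities suffice for all margins, and on the order of $m^{k-1}$ can be needed. For fixed $k$, the conditional-Poisson proposal restricted to valid columns can be sampled and evaluated exactly in polynomial time. In a class of patterns closed under taking submatrices, repeating rows, and adding unrestricted columns, the worst-case number of inequalities is polynomial if the identity submatrices have bounded order, and exponential otherwise.

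**Key Words:** Conditional-Poisson sampling; Cyclic flat; Forbidden submatrix; Induced matching; Sequential importance sampling.

## 1. INTRODUCTION

A *structural zero* of a zero-one table is a cell that may not contain a one, and the other cells are *admissible*. Exact tests in ecology, psychometrics, and network analysis compare an observed table with all tables that have the same margins and structural zeros. Sequential importance sampling (SIS) generates such tables column by column (Chen, Diaconis, Holmes, and Liu 2005). A proposed column is *valid* if the rest of the table can be filled in.

A maximum flow decides whether one given column is valid. Drawing from a prescribed proposal conditioned on validity, and computing the probability of the draw, requires control of the whole set of valid columns. For unrestricted patterns even counting them is #P-hard, because the problem includes counting the bases of a transversal matroid (Colbourn, Provan, and Vertigan 1995).

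Building on Chen (2006), Chen (2007, Theorem 3) treated patterns with at most one structural zero in every row and every column. For these patterns the rows can be ordered so that validity amounts to having enough ones at or above certain positions, called knots. Harrison and Miller (2013) sample under such constraints by dynamic programming, and allow invalid columns for general patterns. Existence criteria for fixed margins are known for one structural zero per column (Anstee 1982), a zero block (Brualdi and Dahl 2003), and a staircase (Chen, Mo, Qiu, and Varaiya 2016). The criterion of Mo, Chen, Khong, and Qiu (2019) covers every pattern, but its size is exponential in the number of distinct column patterns. To our knowledge, it has not been asked exactly which patterns give a short description of the valid columns for all margins.

We answer this question for two meanings of "short." Theorem 1 characterizes the patterns that admit knots by two forbidden submatrices. Theorem 2, the main result, gives polynomially many inequalities whenever the admissible cells contain no large identity submatrix. It places no condition on the margins or on the number of structural zeros, which may form arbitrarily many large blocks. Theorem 3 shows that this hypothesis is also necessary for classes of patterns with natural closure properties.

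Section 2 presents two examples, and Section 3 identifies the inequalities that need to be checked. Section 4 treats knots, and Section 5 treats descriptions of polynomial size. Section 6 applies the results to sampling, and Section 7 discusses their limits. The longer proofs are in the appendices.

## 2. MOTIVATING EXAMPLES

The finch table of Chen (2007, Table 3) records 13 species on 17 islands, labeled A to Q. The incidence rule of Connor and Simberloff (1979) gives it the 70 structural zeros listed in Table 1. Chen's knot algorithm does not apply to this pattern, so the table was analyzed with a sampler that can fail.

*Table 1. Structural zeros of the finch table.*

| Species | Islands with a structural zero |
|---|---|
| Large ground, small ground, sharp-beaked, warbler | none |
| Medium ground, cactus ground | K P Q |
| Large tree, vegetarian | K P Q A B M |
| Small tree | K P Q A B M N |
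| Woodpecker | K P Q A B M N F I |
| Mangrove | K P Q A B M N F I G J O |
| Medium tree | K P Q A B M N F I G J O C |
| Large cactus ground | C D E F G H I J L N O |

A pattern is a *staircase* if the sets of structural zeros of its rows, or equivalently of its columns, are nested. Table 1 shows that the finch pattern is a staircase with at most one further structural zero in each column. We will see that knots therefore exist at every step of the sampling.

For a second example, consider ties between employees of different departments. Ties within a department are excluded, so the structural zeros form diagonal blocks of any number and size. Knots can fail to exist here, even with departments of size two. However, polynomially many inequalities always suffice, with an exponent that depends on neither the number nor the sizes of the departments.

## 3. VALID COLUMNS AND CRITICAL SETS

Let $\Sigma_{\mathbf{rc}}(\Omega)$ be the set of $m\times n$ zero-one tables with row sums $r_i$, column sums $c_j$, and structural zeros $\Omega$. We assume throughout that it is nonempty, and we allow margins equal to zero. Because SIS is recursive, it is enough to study the first column.

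Write $R=\{1,\dots,m\}$, let $A_j$ be the set of rows admissible in column $j$, and let $\Omega^{(2)}$ be the pattern in columns $2,\dots,n$. Unless stated otherwise, $j$ ranges over these columns. For a vector $x$, put $x(I)=\sum_{i\in I}x_i$.

A *candidate* is a vector $b\in\{0,1\}^m$ that vanishes outside $A_1$ and has $b(R)=c_1$. It is valid if it is the first column of a table in $\Sigma_{\mathbf{rc}}(\Omega)$. A system of inequalities *describes* the valid columns if a candidate is valid exactly when it satisfies the system.

Let $\delta_j(I)=|I\cap A_j|-c_j$ and $\theta_i=r_i-\#\{j:i\in A_j\}$, and define

$$d(I)=r(I)-\sum_j\min\{c_j,|I\cap A_j|\}=\theta(I)+\sum_j\delta_j(I)^+. \tag{3.1}$$

The classical existence theorem (Mirsky 1971, p. 205; Chen 2007, Equation (B.1)), minimized over the set of columns, says that a candidate is valid if and only if

$$b(I)\ge d(I)\quad\text{for all } I\subseteq R. \tag{3.2}$$

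The inequality for $I=R\setminus\{i\}$ already implies $b_i\le r_i$.

Each term $\delta_j(I)^+$ is a convex function of $|I\cap A_j|$. Hence these terms and $d$ are supermodular:

$$d(I)+d(I')\le d(I\cup I')+d(I\cap I').$$

A supermodular function has a smallest and a largest maximizer on any interval $\{I:P\subseteq I\subseteq Q\}$.

Call $Z\subseteq R$ *critical* if

- (C1) $d(I)<d(Z)$ for all $I\subsetneq Z$;
- (C2) $d(I)<d(Z)+|I\setminus Z|$ for all $I\supsetneq Z$.

**Lemma 1.** *(a) Suppose that $P\subseteq Q$, that $P$ satisfies (C1), and that $Q$ satisfies (C2). For $x\in(0,1)^m$, every maximizer of $d(I)-x(I)$ over $P\subseteq I\subseteq Q$ is critical.*

*(b) The inequalities $b(Z)\ge d(Z)$, with $Z$ critical, describe the valid columns.*

*Proof.* Let $Z$ be a maximizer. For $I\subsetneq Z$,

$$d(I)\le d(I\cup P)+d(I\cap P)-d(P)\le d(I\cup P)\le d(Z).$$

The second inequality is strict unless $P\subseteq I$, and in that case the third is strict. For $I\supsetneq Z$,

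$$d(I)\le d(I\cap Q)+d(I\cup Q)-d(Q)\le d(I\cap Q)+|I\setminus Q|\le d(Z)+|I\setminus Z|.$$

The second inequality is strict unless $I\subseteq Q$, and in that case the third is strict. This proves (a).

For (b), put

$$x^b_i=\varepsilon+(1-2\varepsilon)b_i,\qquad \varepsilon=1/(3m). \tag{3.3}$$

A maximizer of $d-x^b$ is critical by (a), with $P=\emptyset$ and $Q=R$. Since $|x^b(I)-b(I)|\le1/3$, it also maximizes the integer-valued function $d-b$. So if (3.2) fails, it fails at a critical set. ∎

**Lemma 2.** *Let $f(I)=f_0+\phi(I)+\sum_{j\in J}\delta_j(I)^+$, where $f_0$ is a constant, $\phi\in\mathbb R^m$, and $J$ is a set of columns. If $i\in I\setminus I'$ and*

$$f(I)-f(I\setminus\{i\})>f(I'\cup\{i\})-f(I'),$$

*then some $j\in J$ has $i\in A_j$, $\delta_j(I)\ge1$, and $\delta_j(I')\le-1$.*

*Proof.* The left side is $\phi_i+\#\{j\in J:i\in A_j,\ \delta_j(I)\ge1\}$. The right side is $\phi_i+\#\{j\in J:i\in A_j,\ \delta_j(I')\ge0\}$. ∎

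These notions come from matroid theory, although the proofs do not need it. The valid columns are the bases of a matroid; see Baggett and Yan (2026) for tables without structural zeros. When $A_1=R$, the critical sets are the cyclic flats of the dual matroid. Knots correspond to nested matroids (Bonin and de Mier 2008).

## 4. PATTERNS THAT ADMIT KNOTS

We say that *knots exist* if, for some ordering $\pi$ of the rows and some numbers $v_s$, the valid columns are described by

$$b_{\pi(1)}+\dots+b_{\pi(s)}\ge v_s,\qquad s=1,\dots,m.$$

Represent a pattern by the matrix with ones at the admissible cells and zeros at the structural zeros. The pattern *contains* $F$ if this matrix has $F$ as a submatrix, up to permutations of rows and of columns. Let

$$F_1=\begin{pmatrix}1&0\\1&0\\0&1\\0&1\end{pmatrix},\qquad F_2=\begin{pmatrix}1&1&1\\1&0&0\\0&1&0\\0&0&1\\0&0&1\\0&0&1\end{pmatrix}.$$

**Theorem 1.** *(a) If $\Omega^{(2)}$ contains neither $F_1$ nor $F_2$, then for all margins the critical sets form a chain, and knots exist.*

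*(b) If $\Omega^{(2)}$ contains $F_1$ or $F_2$ in rows that are admissible in the first column, then there are margins for which knots do not exist.*

The proof is in Appendix A. When the first column has no structural zeros, the two parts give a necessary and sufficient condition.

**Corollary 1.** *Suppose that $\Omega$ is a staircase together with at most one further structural zero in each column. Then knots exist at every step of SIS, for all margins and every order of the columns.*

*Proof.* There are nested sets $S_j\supseteq A_j$ with $|S_j\setminus A_j|\le1$, and this property passes to submatrices. If $S_j\subseteq S_{j'}$, then $|A_j\setminus A_{j'}|\le1$, which excludes $F_1$.

In $F_2$, the sets $S_j$ of the first two columns would have at most three rows, and that of the third would have at least four. The third set would therefore contain the other two. It would then contain rows 2 and 3, both of which are structural zeros in the third column. This is a contradiction. ∎

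Corollary 1 covers the finch table. It also separates the two halves of Chen's hypothesis. One structural zero per column is enough, however many there are in a row. One per row is not enough, as $F_1$ shows.

## 5. PATTERNS THAT ADMIT POLYNOMIALLY MANY INEQUALITIES

Let $\kappa(\Omega)$ be the largest order of an identity matrix contained in $\Omega$. It is the size of a largest induced matching in the bipartite graph of admissible cells.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $k\ge1$ and $\kappa(\Omega^{(2)})\le k$, then for all margins there are at most*

$$(2m)^{Ck^3\log(2k)}$$

*critical sets. Given $k$, they can be listed in time $(2m)^{O(k^3\log 2k)}\,n^{O(1)}$.*

By Lemma 1, the same bound holds for the number of inequalities needed. Here are three families with small $\kappa$.

- A staircase with at most $s$ further structural zeros per column has $\kappa\le s+1$. In an identity submatrix, the column with the fewest staircase zeros has none of them in the chosen rows.
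- A pattern with at most $s$ structural zeros per row has $\kappa\le s+1$.
- If the structural zeros of each row are consecutive, then $\kappa\le2$, because an identity submatrix of order three has a row that reads $0,1,0$. This covers bands of structural zeros and the diagonal blocks of Section 2.

The proof of Theorem 2, in Appendix B, encodes each critical set with $O(\log 2m)$ bits for fixed $k$. A decoder halves a bound on the number of undecided rows at each stage, using a bounded number of specially chosen columns. Naming these columns afresh at every stage would give only $m^{O(\log m)}$ critical sets. We choose them so that they persist across stages, and a column that is expensive to name serves for proportionally many stages.

The exponent must grow with $k$, even if arbitrary linear inequalities are allowed.

**Theorem 3.** *Let $k$ and $N$ be positive integers with $kN$ even. There are a pattern with $m=2kN$ rows and $\kappa=k$, and margins, such that every system of linear inequalities in $b$ that describes the valid columns has at least*

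$$\frac{(N+1)^k}{kN+1}$$

*members. For $N=1$, the pattern is the identity matrix of order $k$ with each row repeated once and three columns of ones added.*

The construction is in Appendix C. For a class $\mathcal P$ of patterns, let $\nu_{\mathcal P}(m)$ be the least number of linear inequalities that suffices for each pattern in $\mathcal P$ with $m$ rows and each choice of margins. The inequalities may depend on both. Theorem 2 and the case $N=1$ of Theorem 3 give the following dichotomy.

**Corollary 2.** *Let $\mathcal P$ be closed under permuting and deleting rows and columns, repeating a row, and adding a column without structural zeros. If $\kappa$ is bounded on $\mathcal P$, then $\nu_{\mathcal P}(m)$ is bounded by a polynomial in $m$. Otherwise $\nu_{\mathcal P}(m)\ge 2^{m/2}/(m/2+1)$ whenever $m$ is divisible by 4.*

## 6. SAMPLING VALID COLUMNS

The algorithm SIS-CP1 of Chen (2007) draws the first column from independent Bernoulli variables conditioned to sum to $c_1$. The success probability is $r_i/(n-g_i)$ for $i\in A_1$ and zero otherwise, where $g_i$ counts the structural zeros in row $i$. Every valid column has positive probability under this conditional-Poisson distribution. The critical sets allow us to condition it on validity exactly.

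**Proposition 1.** *Given the $z$ critical sets and nonnegative weights $w_i(0),w_i(1)$, the sum of $\prod_iw_i(b_i)$ over the valid columns can be computed with $O(z^3m^2)$ arithmetic operations.*

The proof, in Appendix D, is a weighted form of the recursion of Eberhardt (2014), which rests on work of Plesken and Bächler (2014). Setting one of $w_i(0),w_i(1)$ to zero fixes $b_i$. Thus $O(m)$ such sums give the successive conditional probabilities of $b_1,\dots,b_m$.

**Corollary 3.** *Fix $k$. For all patterns with $\kappa(\Omega)\le k$ and all margins, SIS with the conditional-Poisson proposal conditioned on validity runs in polynomial time. It always returns a table $T\in\Sigma_{\mathbf{rc}}(\Omega)$ together with its exact probability $q(T)$. The variance of the unbiased estimator $1/q(T)$ of $|\Sigma_{\mathbf{rc}}(\Omega)|$ is at most that of the SIS-CP1 estimator with the same column order.*

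*Proof.* Deleting columns does not increase $\kappa$, so Theorem 2 and Proposition 1 apply at every step. Conditioning cannot lower the probability of a valid column. Hence $q(T)\ge q_1(T)$ for every table $T$, where $q_1$ is the probability under SIS-CP1. The two estimators have the same mean, and their second moments are $\sum_T1/q(T)\le\sum_T1/q_1(T)$. ∎

## 7. DISCUSSION

Whether the valid columns have a short description depends on the shape of the pattern much more than on the number of structural zeros. Two small submatrices govern knots, and the largest identity submatrix governs polynomial size in the sense of Corollary 2.

Theorem 2 is a complexity result. Its enumeration is not intended for direct implementation, and we report no simulations. For fixed $k$, the best exponent lies between $k-1$ and $O(k^3\log 2k)$. When $\kappa$ is bounded, as in Corollary 1, Theorem 2 finds the knots in polynomial time. For the remaining patterns of Theorem 1(a), we have proved only that knots exist. Finally, avoiding invalid columns does not by itself make importance weights well behaved; see Bezáková, Sinclair, Štefankovič, and Vigoda (2012).

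## A. PROOF OF THEOREM 1

**Part (a).** Suppose that $Z$ and $Z'$ are critical, and that $X=Z\setminus Z'$ and $Y=Z'\setminus Z$ are both nonempty. Define

$$\alpha=\{j:\delta_j(Z)\ge1,\ \delta_j(Z')\le-1\},\qquad \beta=\{j:\delta_j(Z')\ge1,\ \delta_j(Z)\le-1\}.$$

For $i\in X$, criticality and integrality give $d(Z)-d(Z\setminus\{i\})\ge1$ and $d(Z'\cup\{i\})-d(Z')\le0$. By Lemma 2, the sets $A_j$ with $j\in\alpha$ cover $X$. Likewise, those with $j\in\beta$ cover $Y$. Since $\delta_j(Z)-\delta_j(Z')=|A_j\cap X|-|A_j\cap Y|$, we also have

$$|A_j\cap X|\ge|A_j\cap Y|+2\ \ (j\in\alpha),\qquad |A_j\cap Y|\ge|A_j\cap X|+2\ \ (j\in\beta). \tag{A.1}$$

Let $\Delta=d(Z\cup Z')+d(Z\cap Z')-d(Z)-d(Z')$. Condition (C2) for $Z'$ and condition (C1) for $Z$ give $\Delta\le(|X|-1)-1$. By symmetry, $\Delta\le|Y|-2$.

By (3.1), $\Delta$ is a sum of nonnegative contributions from the columns. A column $j\in\alpha$ contributes $\delta_j(Z\cup Z')-\delta_j(Z)=|A_j\cap Y|$, and a column $j\in\beta$ contributes $|A_j\cap X|$. Therefore

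$$\sum_{j\in\alpha}|A_j\cap Y|+\sum_{j\in\beta}|A_j\cap X|\le\min\{|X|,|Y|\}-2. \tag{A.2}$$

Put $X_0=X\setminus\bigcup_{j\in\beta}A_j$ and $Y_0=Y\setminus\bigcup_{j\in\alpha}A_j$. If a column of $\alpha$ admitted two rows of $X_0$ and a column of $\beta$ admitted two rows of $Y_0$, the pattern would contain $F_1$. By symmetry, we may assume that $|A_j\cap X_0|\le1$ for all $j\in\alpha$.

By (A.2), $|X_0|\ge2+\sum_{j\in\alpha}|A_j\cap Y|$. The columns of $\alpha$ that meet $Y$ therefore leave at least two rows $u_1,u_2\in X_0$ uncovered. Choose $j_1,j_2\in\alpha$ with $u_s\in A_{j_s}$ for $s=1,2$. Both columns miss $Y$, and $u_1\notin A_{j_2}$ and $u_2\notin A_{j_1}$. By (A.1), $A_{j_s}$ contains a second row $w_s$ of $X$, which lies outside $X_0$.

Take any $j_3\in\beta$. The set $A_{j_3}$ contains at least two rows of $Y$ and neither $u_1$ nor $u_2$. If $w_s\notin A_{j_3}$, then $u_s,w_s$ and these two rows give $F_1$ in columns $j_s,j_3$. So $w_1,w_2\in A_{j_3}$.

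If $w_1\notin A_{j_2}$ and $w_2\notin A_{j_1}$, then $u_1,w_1,u_2,w_2$ give $F_1$ in columns $j_1,j_2$. Hence some $w\in\{w_1,w_2\}$ is admissible in all three columns. Now (A.1) gives $|A_{j_3}\cap Y|\ge3$. The rows $w,u_1,u_2$ and three rows of $A_{j_3}\cap Y$ form $F_2$, a contradiction.

The critical sets thus form a chain. Order the rows so that every critical set is an initial segment, and apply Lemma 1(b).

**Part (b).** Give sum zero to all rows and columns outside the submatrix, apart from the first column. Let $X$ and $Y$ be the upper and lower halves of the rows of the displayed matrix.

For $F_1$, give its four rows and two columns sum 1, and let $c_1=2$. The valid columns are the indicators of the two-element subsets of $X\cup Y$ other than $X$ and $Y$.

For $F_2$, give its rows the sums $2,1,1,1,1,1$ and its columns the sums $1,1,2$, and let $c_1=3$. The last column of $F_2$ places one or two ones in $Y$, so $X$ and $Y$ are invalid. Every other three-element subset has $b(Y)\in\{1,2\}$. To complete it, give each of rows 2 to 6 that has $b_i=0$ a one in its only admissible column of $F_2$, and fill up the columns using row 1. Row 1 then has sum $b_1+b_2+b_3+b(Y)-1=2$, as required.

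In both cases the valid sets are the subsets of $X\cup Y$ of size $c_1$ other than $X$ and $Y$. Suppose that knots exist. By symmetry, assume that the earliest row $i$ of $X\cup Y$ lies in $X$, and take $i'\in Y$. The set $(X\setminus\{i\})\cup\{i'\}$ is valid. Moving its one from $i'$ to $i$ decreases no partial sum, so $X$ is valid. This is a contradiction. ∎

## B. PROOF OF THEOREM 2

### B.1 Covers and Nets

**Covers.** Every set $J$ of columns has a subset of size at most $k$ with the same union $\bigcup A_j$. Indeed, in a minimal such subset each column admits a row that no other column does, and these rows and columns form an identity matrix. The same principle underlies bounds on the number of maximal independent sets in graphs without large induced matchings (Balas and Yu 1989).

Call $B\subseteq J$ a *double cover* of $J$ if, for every row $i$,

$$\min\{2,\#\{j\in B:i\in A_j\}\}=\min\{2,\#\{j\in J:i\in A_j\}\}.$$

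Applying the preceding remark to $J$, and then to the columns not chosen, gives a double cover of size at most $2k$. We will use the following consequence of the definition:

$$\text{a row admissible in a column of } J\setminus B \text{ is admissible in at least two columns of } B. \tag{B.1}$$

**Nets.** The family $\{A_j\}$ has Vapnik–Chervonenkis (VC) dimension at most $k$. This is because the singletons of a shattered set give an identity submatrix; see also Li (2026, Lemma 3.6).

We use the packing theorem of Haussler (1995). Consider a family of subsets of a set with at most $\sigma$ elements, with VC dimension at most $k$. If any two members differ in more than $\eta$ elements, where $0<\eta\le\sigma$, then the number of members is at most

$$e(k+1)(2e\sigma/\eta)^k. \tag{B.2}$$

For $W\subseteq R$ with $|W|\le\sigma$, scan the sets $A_j\cap W$ in order, and keep each one that differs in more than $\eta$ elements from all those kept before. Call the result $\mathcal N(W,\eta)$. Its size is bounded by (B.2), and every $A_j\cap W$ differs from one of its members in at most $\eta$ elements.

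### B.2 Persistent Double Covers

Fix a critical set $Z$. Give column $j$ the type *high* if $\delta_j(Z)\ge1$, and *low* otherwise. Its *level* $\lambda(j)$ is the least integer $\lambda\ge0$ with $|\delta_j(Z)|\le2^\lambda$. All levels are at most $\ell=\lceil\log_2m\rceil$.

Start with $B^{\rm low}_{-1}=\emptyset$. For $t=0,\dots,\ell$, choose a double cover $B_t^{\rm low}$, of size at most $2k$, of

$$B_{t-1}^{\rm low}\cup\{\text{low columns of level }t\}.$$

By induction, $B_t^{\rm low}$ is a double cover of the set of all low columns of level at most $t$. Define $B_t^{\rm high}$ in the same way.

Call a column *selected* if it occurs in one of these covers. A column can enter only at its own level, and it never returns after leaving. So a selected column $j$ occurs exactly for the $t$ in an interval $\lambda(j)\le t\le\tau(j)$. Counting occurrences gives

$$\sum_{j\text{ selected}}\bigl(\tau(j)-\lambda(j)+1\bigr)\le4k(\ell+1). \tag{B.3}$$

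### B.3 The Encoding

We describe a binary message from which a decoder, knowing only $k$, the margins, and the pattern, recovers $Z$. The decoder maintains sets $P\subseteq Z\subseteq Q$, initially $\emptyset$ and $R$. It also labels more and more columns with their correct types.

The decoder runs through the stages $t=\ell,\ell-1,\dots,0$. At the start of stage $t$, we require the set $W=Q\setminus P$ of undecided rows to satisfy

$$|W|\le\sigma:=8k\,2^t. \tag{B.4}$$

This holds for $t=\ell$. Each stage has three steps.

**Step 1: label all columns of level greater than $t$.** We use the greedy approximation method of Frieze and Kannan (1999). Put $\eta=2^{t-2}$, so that $\sigma/\eta=32k$. The decoder starts with the vector $y=0$ on $W$.

As long as some $S\in\mathcal N(W,\eta)$ has $\bigl|\,|Z\cap S|-y(S)\bigr|>\eta$, the message names such an $S$ and the sign of the difference. The decoder moves each coordinate in $S$ by $\eta/\sigma$ in that direction, and truncates it to $[0,1]$.

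The squared Euclidean distance from $y$ to the indicator of $Z\cap W$ is initially at most $\sigma$. Each update decreases it by at least

$$2\eta^2/\sigma-|S|\eta^2/\sigma^2\ge\eta^2/\sigma.$$

There are therefore at most $(32k)^2$ updates. By (B.2), each takes $O(k\log2k)$ bits.

At the end, $\hat\delta_j=\delta_j(P)+y(A_j\cap W)$ is within $2\eta=2^{t-1}$ of $\delta_j(Z)$, for every $j$. Whenever $|\hat\delta_j|>2^{t-1}$, the decoder labels $j$ according to the sign of $\hat\delta_j$. These labels are correct, and every column with $|\delta_j(Z)|>2^t$ receives one.

**Step 2: label the selected columns with $\tau(j)=t$.** For each such $j$, write $\lambda=\lambda(j)$. The message gives

- the type of $j$, and the number $t-\lambda$ in unary;
- a set $S\in\mathcal N(W,2^{\lambda-3})$ that differs from $A_j\cap W$ in at most $2^{\lambda-3}$ elements;
- the integer $a=\lfloor\delta_j(P)/2^{\lambda-2}\rfloor$.

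The decoder assigns the stated type to every column $j'$ that fits the same $S$ and $a$. In particular it labels $j$, although it may not know which of these columns is $j$. For each such $j'$,

$$|\delta_{j'}(Z)-\delta_j(Z)|\le|\delta_{j'}(P)-\delta_j(P)|+|(A_{j'}\triangle A_j)\cap W|<2^{\lambda-1}.$$

If $\lambda=0$, the integers $\delta_{j'}(Z)$ and $\delta_j(Z)$ are equal. If $\lambda\ge1$, then $|\delta_j(Z)|>2^{\lambda-1}$, so they have the same sign. All labels are therefore correct.

We have $|\delta_j(P)|\le2^\lambda+\sigma\le2\sigma$. Together with (B.2), this shows that the description of $j$ takes

$$O\bigl(k(t-\lambda+\log2k)\bigr)=O\bigl(k\log(2k)\,(\tau(j)-\lambda(j)+1)\bigr)$$

bits. By (B.3), Step 2 uses $O(k^2\log(2k)(\ell+1))$ bits over all stages.

**Step 3: shrink the interval.** This step reads no bits. Define

$$d^*(I)=\theta(I)+\sum_{j\text{ labeled high}}\delta_j(I)+\sum_{j\text{ unlabeled}}\delta_j(I)^+.$$

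Over the interval $P\subseteq I\subseteq Q$, let $Q'$ be the smallest maximizer of $d^*(I)$, and let $P'$ be the largest maximizer of $d^*(I)-|I|$. The decoder replaces $(P,Q)$ by $(P',Q')$.

**Lemma 3.** *We have $P'\subseteq Z\subseteq Q'$, and each of $Q'\setminus Z$ and $Z\setminus P'$ has at most $2k\,2^t$ elements.*

*Proof.* The function $d^*$ is supermodular and integer-valued, and it has the form required in Lemma 2. Moreover,

$$d(I)-d^*(I)=\sum_{j\text{ labeled low}}\delta_j(I)^++\sum_{j\text{ labeled high}}(-\delta_j(I))^+\ge0. \tag{B.5}$$

Equality holds at $I=Z$ because the labels are correct. Hence $Z$ satisfies (C1) and (C2) for $d^*$ as well.

If $Z\not\subseteq Q'$, then

$$d^*(Q'\cup Z)-d^*(Q')\ge d^*(Z)-d^*(Z\cap Q')>0,$$

contrary to the choice of $Q'$. If $P'\not\subseteq Z$, then

$$d^*(P')-d^*(P'\cap Z)\le d^*(P'\cup Z)-d^*(Z)<|P'\setminus Z|,$$

contrary to the choice of $P'$. This proves the inclusions.

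Let $U=Q'\setminus Z$ and $B=B_t^{\rm low}$. Every column of $B$ has $\tau(j)\ge t$, so it has been labeled. For $i\in U$, the minimality of $Q'$ gives $d^*(Q')-d^*(Q'\setminus\{i\})\ge1$, while (C2) gives $d^*(Z\cup\{i\})-d^*(Z)\le0$.

By Lemma 2, row $i$ is admissible in an unlabeled low column. That column has level at most $t$ by Step 1, and it is not in $B$. By (B.1), row $i$ is admissible in at least two columns of $B$. Thus $\sum_{j\in B}|A_j\cap U|\ge2|U|$. Using (C2), (B.5), and $d^*(Q')\ge d^*(Z)=d(Z)$, we obtain

$$\begin{aligned}d(Z)+|U|\ \ge\ d(Q')&\ge d^*(Q')+\sum_{j\in B}\delta_j(Q')\\&\ge d(Z)+\sum_{j\in B}\bigl(\delta_j(Z)+|A_j\cap U|\bigr)\\&\ge d(Z)-2k\,2^t+2|U|.\end{aligned}$$

Therefore $|U|\le2k\,2^t$.

Now let $D=Z\setminus P'$ and $B=B_t^{\rm high}$. For $i\in D$, condition (C1) gives $d^*(Z)-d^*(Z\setminus\{i\})\ge1$, while the maximality of $P'$ gives $d^*(P'\cup\{i\})-d^*(P')\le0$.

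By Lemma 2, row $i$ is admissible in an unlabeled high column. As before, $\sum_{j\in B}|A_j\cap D|\ge2|D|$. Using (C1), (B.5), and $d^*(P')\ge d(Z)-|D|$, we obtain

$$\begin{aligned}d(Z)\ \ge\ d(P')&\ge d^*(P')-\sum_{j\in B}\delta_j(P')\\&\ge d(Z)-|D|-\sum_{j\in B}\bigl(\delta_j(Z)-|A_j\cap D|\bigr)\\&\ge d(Z)-2k\,2^t+|D|.\end{aligned}$$

Therefore $|D|\le2k\,2^t$. ∎

### B.4 Counting and Listing

Lemma 3 gives (B.4) for the next stage. After stage 0, at most $4k$ rows are undecided, and the message settles each of them with one bit. Marking the ends of the lists in Steps 1 and 2 costs one bit per item and one per list. The whole message thus has length

$$O\bigl(k^3\log(2k)(\ell+1)\bigr)=O\bigl(k^3\log(2k)\log(2m)\bigr).$$

The decoder is deterministic, so different critical sets have different messages. This proves the bound on their number.

To list the critical sets, run the decoder on all strings up to this length. Discard malformed or inconsistent runs, and keep the outputs that are critical. Step 3 and the tests of (C1) and (C2) each reduce to polynomially many minimizations of a submodular function over an interval of sets. These take polynomial time (Schrijver 2000), as does the construction of the nets. ∎

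## C. PROOF OF THEOREM 3

Divide the $m=2kN$ rows into $k$ blocks, each consisting of $N$ pairs in a fixed order. Give every row sum 2, and put $h=kN/2-1$. The columns are as follows.

- The first column has no structural zeros and has sum $kN$.
- For each block $s$ and each $a\le N$, column $(s,a)$ admits exactly the first $a$ pairs of block $s$ and has sum 1.
- The last two columns have no structural zeros and have sums $h$ and $m-h$.

An identity submatrix of order at least two uses no unrestricted column and at most one column from each block. One column from each block does give an identity submatrix. So $\kappa=k$.

For a candidate $b$, call a pair *full* if $b$ is 1 on both of its rows, and *empty* if $b$ is 0 on both. A candidate has equally many full and empty pairs, say $p$ of each.

We claim that $b$ is valid if $p\le h$. Put the one of column $(s,a)$ in pair $a$ of block $s$, using a row with $b_i=0$ if there is one. Then $p$ rows need two more ones, $p$ rows need none, and the other $m-2p$ rows need one. Give the first kind a one in each of the last two columns. Split the third kind between these columns in groups of sizes $h-p$ and $m-h-p$. This completes the table.

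Now take $(a_1,\dots,a_k)\in\{0,\dots,N\}^k$ with $\sum_sa_s=h+1$. Let $I$ consist of the first $a_s$ pairs of block $s$, for every $s$. Then $|I|=2h+2=kN$, so the indicator of $I$ is a candidate.

This candidate is invalid. After the first column, the rows of $I$ need $2h+2$ ones. They must receive $h+1$ from the columns $(s,a)$ with $a\le a_s$, and at least $|I|-h=h+2$ from the last column.

We finish with the hiding-set argument of Kaibel and Weltge (2015). Let $b$ and $b'$ be two distinct candidates of this form. They share at most $h$ full pairs. Define $v$ and $v'$ to equal $b$ on the pairs where $b$ and $b'$ agree. On every other pair, let $v=(1,0)$ and $v'=(0,1)$. Then $v$ and $v'$ are valid candidates, and $b+b'=v+v'$.

Consequently, a linear inequality that holds for all valid columns cannot be violated by both $b$ and $b'$. Each vector $(a_1,\dots,a_k)$ therefore requires its own inequality. The number of these vectors is the central coefficient of $(1+u+\dots+u^N)^k$. This polynomial is symmetric and unimodal, so its central coefficient is at least the average, $(N+1)^k/(kN+1)$. ∎

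## D. PROOF OF PROPOSITION 1

We may set $w_i(1)=0$ for $i\notin A_1$. Let $\mathcal Z$ consist of the critical sets together with $\emptyset$ and $R$.

For $P\subseteq Q$ in $\mathcal Z$ and a zero-one vector $b$, let $Z_b(P,Q)$ be the smallest maximizer of $f=d-x^b$ over $P\subseteq I\subseteq Q$, with $x^b$ as in (3.3). It depends only on the restriction of $b$ to $Q\setminus P$. By Lemma 1(a), it belongs to $\mathcal Z$.

For $P\subseteq Z\subseteq Q$ in $\mathcal Z$,

$$Z_b(P,Q)=Z\iff Z_b(P,Z)=Z\ \text{ and }\ Z_b(Z,Q)=Z. \tag{D.1}$$

The forward implication is immediate. For the converse, every $I$ in the interval satisfies

$$f(I)\le f(I\cap Z)+f(I\cup Z)-f(Z)\le f(I\cap Z)\le f(Z),$$

and the last inequality is strict unless $I\supseteq Z$.

Give a zero-one vector on $Q\setminus P$ the weight $\prod_{i\in Q\setminus P}w_i(b_i)u^{b_i}$, where $u$ is an indeterminate. Let $\Phi_{P,Q}(u)$ be the total weight of the vectors with $Z_b(P,Q)=Q$, and let $\Psi_{P,Q}(u)$ be that of the vectors with $Z_b(P,Q)=P$. Then $\Phi_{P,P}=\Psi_{P,P}=1$, and (D.1) gives

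$$\prod_{i\in Q\setminus P}\bigl(w_i(0)+w_i(1)u\bigr)=\sum_{Z\in\mathcal Z:\ P\subseteq Z\subseteq Q}\Phi_{P,Z}(u)\,\Psi_{Z,Q}(u). \tag{D.2}$$

For $P\ne Q$, Equation (D.2) determines $\Phi_{P,Q}+\Psi_{P,Q}$ from smaller intervals. The two summands can be separated by degree. A vector counted by $\Phi_{P,Q}$ has $f(Q)>f(P)$, so its number $a$ of ones satisfies

$$\varepsilon|Q\setminus P|+(1-2\varepsilon)a<d(Q)-d(P).$$

A vector counted by $\Psi_{P,Q}$ violates this inequality. All the polynomials can therefore be computed with $O(z^3)$ multiplications of polynomials of degree at most $m$.

By the proof of Lemma 1(b), a candidate with $Z_b(\emptyset,R)=Z$ is valid exactly when $b(Z)\ge d(Z)$. Writing $[u^a]$ for the coefficient of $u^a$, the required sum is

$$\sum_{Z\in\mathcal Z}\ \sum_{a\ge d(Z)}[u^a]\Phi_{\emptyset,Z}(u)\cdot[u^{c_1-a}]\Psi_{Z,R}(u).$$

∎
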